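\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Georgiou-Smith example without the proportional term: An integral test for the robustness of regular Nussbaum gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robustness of nonlinear PI control to a parasitic first-order lag is attributed to its proportional term. This paper determines when that term can be deleted, for a class of regular gains $\kappa$ that contains the standard Nussbaum functions. The resulting classical Nussbaum controller regulates each sector-bounded first-order plant of unknown control direction under all sufficiently fast lags if and only if both indices
$\limsup_{\zeta\to\infty}\int_0^\zeta\kappa_\mp^{1/4}/\int_0^\zeta\kappa_\pm^{3/4}$
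are positive, where $\kappa_\pm$ are the positive and negative parts of $\kappa$. If both are infinite, it suffices that the lag time constant times the upper sector bound be less than one, and this bound cannot be improved. If one index vanishes, then for the corresponding control direction and every lag the Georgiou-Smith system diverges from a set of initial states of infinite measure. In particular, the gain $\exp(\gamma^{\zeta/\pi})\cos\zeta$ with $\gamma>1$ is robust exactly when $\gamma\geq3$.
\end{abstract}

\section{Introduction}

When the sign of the input coefficient of a plant is unknown, a common remedy is the controller
\begin{equation}\label{NG}
u=\kappa(\zeta)y,\qquad \dot\zeta=\lambda y^2,\qquad \zeta(0)=0,
\end{equation}
which goes back to Nussbaum \cite{Nussbaum}. Here $\lambda>0$ and $\kappa$ is a Nussbaum function (NF), that is,
\begin{equation}\label{NF}
\limsup_{\zeta\to\infty}\frac1\zeta\int_0^\zeta\kappa=+\infty,\qquad
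\liminf_{\zeta\to\infty}\frac1\zeta\int_0^\zeta\kappa=-\infty .
\end{equation}
We study its behavior when the state is measured through an unmodelled lag:
\begin{equation}\label{plant}
\dot x=f(x)+bu,\qquad \dot y=M(x-y),\qquad \epsilon:=1/M>0 .
\end{equation}
Throughout, $b\neq0$ and $f$ is continuous and sector bounded,
\begin{equation}\label{sector}
f(x)=\alpha(x)x,\qquad \alpha_1\leq\alpha(x)\leq\alpha_2 .
\end{equation}
For $f=0$ and $\kappa(\zeta)=\zeta^2\cos\zeta$, Georgiou and Smith \cite{GS} found divergent solutions for arbitrarily large $M$.

The nonlinear PI method of Ortega, Astolfi and Barabanov \cite{OAB} adds a proportional term to the argument of the gain, so that $u=\kappa(\zeta+y^2/2)y$. Psillakis \cite{P1} proved that this law gives global boundedness and attractivity for \eqref{plant} with every NF, provided that $\epsilon\lambda<1$, $\epsilon(\lambda+\alpha_2)<1$ and the sector is not too wide. Actuator lags are treated in \cite{P2}. Both papers conclude that the PI law is more robust than \eqref{NG}, on the basis of comparisons in which \eqref{NG} uses the gain $\zeta^2\cos\zeta$.

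Integral adaptation is not always fragile, however. M{\aa}rtensson \cite{Mar} showed that a suitably slow search through the controllers of a given order stabilizes every linear plant that one of them stabilizes. Simpler laws for high-gain stabilizable and relative degree two plants appear in \cite{IT}, \cite{CR}. These works construct successful controllers. To our knowledge, no criterion is available that decides whether a given NF in \eqref{NG} survives the lag.

The question is therefore for which gains the proportional term can be removed from the theorem of \cite{P1}. For the gains defined below, the answer depends on the indices
\begin{equation}\label{index}
\rho_\pm:=\limsup_{\zeta\to\infty}
\frac{\int_0^\zeta\kappa_\mp^{1/4}}{\int_0^\zeta\kappa_\pm^{3/4}}\in[0,\infty],
\qquad \kappa_\pm:=\max\{\pm\kappa,0\}.
\end{equation}
In \eqref{NF}, stabilizing and destabilizing values of the gain carry equal weight. Behind a lag, they count with the powers $1/4$ and $3/4$ respectively. Ratios of the integrals of $\kappa_+$ and $\kappa_-$, without fractional powers, were used by Chen \cite{Chen} for time-varying control coefficients.

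\subsection{Regular gains}

\begin{definition}\label{reg}
A gain $\kappa\in C^1(\mathbb R)$ is \emph{regular} if $\kappa=e^{\phi}\cos\theta$ for large $\zeta$, where $\phi,\theta$ are $C^2$, have positive derivatives and tend to infinity, and the functions
\[
\ell:=1/(\phi'+\theta'),\qquad \mu:=\ell\theta',\qquad B:=e^\phi/\theta'
\]
have the following properties as $\zeta\to\infty$:
\begin{description}
\item[(R1)] $\ell'$ and $\mu$ have finite limits $\beta$ and $\mu_\infty$, and $\ell\mu'/\mu\to0$;
\item[(R2)] $B/\zeta\to\infty$, and $B'/\theta'$ is eventually monotone.
\end{description}
\end{definition}

Note that $\beta\geq0$, because $\ell>0$, and that $0<\mu<1$. It is convenient to use $s:=\phi+\theta$ in place of $\zeta$. Primes denote derivatives with respect to $\zeta$, and a subscript $s$ those with respect to $s$. Then
\begin{equation}\label{svar}
d\zeta=\ell\,ds,\quad \theta_s=\mu,\quad \phi_s=1-\mu,\quad
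(\log\mu)_s\to0,\quad(\log\ell)_s\to\beta .
\end{equation}

Regularity is automatic for the usual gains. Recall that an L-function is built from $\zeta$ and constants by arithmetic operations, $\exp$ and $\log$. L-functions are closed under differentiation and, by Hardy's theorem \cite{Hardy}, eventually monotone. \emph{A $C^1$ NF that equals $e^\phi\cos\theta$ for large $\zeta$ is regular if $\phi,\theta$ are L-functions tending to infinity and $e^\phi\geq\zeta^p$ for some $p>0$.}

Indeed, the monotonicity in (R2) holds and all the limits exist in the extended sense. We have $\lim\zeta\phi'\geq p$, so $\ell=O(\zeta)$ and $\beta$ is finite. The limit of $(\log\mu)_s$ is not positive since $\mu<1$, and not negative since $\int^\infty\mu\,ds=\infty$. Finally, if $B=O(\zeta)$, the second mean value theorem gives $\int\kappa\,d\zeta=\int B\cos\theta\,d\theta=O(\zeta)$, contrary to \eqref{NF}.

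\section{Extended Georgiou-Smith system without the proportional term}

We say that \eqref{NG} \emph{regulates} \eqref{plant} if, for all $x(0),y(0)$, every maximal solution is bounded and satisfies $x(t),y(t)\to0$ as $t\to\infty$.

\begin{theorem}\label{main}
Let $\kappa$ be regular. There are constants $c_1,c_2>0$, depending only on $\kappa$, such that the following holds for the closed loop \eqref{NG}, \eqref{plant}, \eqref{sector} with any $\lambda>0$. Put $\rho:=\rho_+$ if $b>0$ and $\rho:=\rho_-$ if $b<0$.
\begin{description}
\item[(i)] If $\epsilon\alpha_2<1$ and $\rho\,(1-\epsilon\alpha_2)>c_2\sqrt{\epsilon|b|}$, then \eqref{NG} regulates \eqref{plant}.
\item[(ii)] If $f(x)=\alpha x$, $\epsilon\alpha<1$ and $\rho\,(1-\epsilon\alpha)<c_1\sqrt{\epsilon|b|}$, then both $\zeta$ and $(x,y)$ are unbounded for almost every sufficiently large initial state in the cone $2xy\geq(1+\epsilon\alpha)y^2$.
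\item[(iii)] If $f(x)=\alpha x$ and $\epsilon\alpha\geq1$, then the initial states for which $\zeta$ is bounded and $x,y\to0$ form a null set.
\end{description}
\end{theorem}

The proof regards the loop as a damped oscillator whose stiffness changes sign. An interval of negative stiffness supplies a certain amount of action. Adaptation stops if the next interval of positive stiffness can dissipate it. We first normalize the equations and prove three lemmas.

Put $g:=-\operatorname{sgn}(b)\kappa$, take $\sqrt{M|b|}\,t$ as the new time, and multiply $y$ by $\lambda^{1/2}(M|b|)^{-1/4}$. The closed loop becomes
\begin{equation}\label{osc}
\dot y=v,\qquad \dot v=-dv-(g(\zeta)-a)y,\qquad \dot\zeta=y^2,
\end{equation}
with bounded coefficients
\[
d:=\frac{1-\epsilon\alpha(x(t))}{\sqrt{\epsilon|b|}}\geq d_0:=\frac{1-\epsilon\alpha_2}{\sqrt{\epsilon|b|}},
\qquad a:=\frac{\alpha(x(t))}{|b|}.
\]
Along a given solution, $(y,v)$ satisfies a homogeneous linear equation. Hence, except for the trivial solution, $(y,v)$ never vanishes and $\zeta$ is strictly increasing.

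Below, $c$ and $C$ are positive constants that depend only on $\kappa$, and $\asymp$ means equality up to such factors. Constants $K$ may also depend on the plant, and so may the meaning of ``large''.

After adding a constant to $\theta$, we have $g=e^\phi\sin\theta$. Let $A:=\mu e^\phi$. By \eqref{svar}, locally uniformly in $r$,
\begin{equation}\label{local}
\frac{\ell(s+r)}{\ell(s)}\to e^{\beta r},\qquad
\frac{A(s+r)}{A(s)}\to e^{(1-\mu_\infty)r}.
\end{equation}
Moreover,
\begin{equation}\label{growth}
A\to\infty,\qquad \zeta=o(\ell A),\qquad\text{and}\quad
\zeta=o(\ell A^{1/2})\ \text{ if }\mu_\infty=0 .
\end{equation}
For $\mu_\infty>0$ this follows from $\ell A=\mu^2B$ and (R2). For $\mu_\infty=0$ it follows from $A=e^{(1+o(1))s}$, $\ell=e^{(\beta+o(1))s}$ and $\zeta\leq e^{(\beta+o(1))s}$.

For large $s$, the function $g$ is positive exactly on a sequence of intervals $(s_n,\bar s_n)$. The distance in $s$ between consecutive zeros exceeds $\pi$ and tends to $\pi/\mu_\infty\in[\pi,\infty]$. Write $\ell_n:=\ell(s_n)$, $A_n:=A(s_n)$ and
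\[
G:=\int_0^\zeta g,\qquad P_n:=\ell_nA_n^{3/4},\qquad D_n:=\ell(\bar s_n)A(\bar s_n)^{1/4}.
\]
The numbers $P_n$ and $D_n$ will measure the supplied and the dissipated action. From \eqref{svar} we also get, locally in $C^1$,
\begin{equation}\label{profile}
\frac{g(s_n+r)}{A_n}\to\psi(r),\quad
\frac{g(\bar s_n+r)}{A(\bar s_n)}\to-\psi(r),\quad
\psi(r):=e^{(1-\mu_\infty)r}\frac{\sin(\mu_\infty r)}{\mu_\infty},
\end{equation}
where $\psi(r)=re^r$ if $\mu_\infty=0$. Differentiation gives
\begin{equation}\label{derivs}
|g|+|g_s|+|g_{ss}|\leq Ce^\phi(|\sin\theta|+\mu).
\end{equation}
If $\xi$ is a zero of $g$, then $|\sin\theta(\xi-r)|\leq|\int_{\xi-r}^{\xi}\mu\,ds|$. Thus, for each fixed $\delta\in(0,1/10]$, there is an $s_*$ such that for $-1\leq r\leq\xi-s_*$
\begin{equation}\label{tail}
\begin{split}
(|g|+|g_s|)(\xi-r)&\leq CA(\xi)(1+|r|)e^{-(1-\mu_\infty-\delta)r},\\
\ell(\xi-r)&\leq C\ell(\xi)e^{-(\beta-\delta)r}.
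\end{split}
\end{equation}

\begin{lemma}\label{gain}
There is a $\tau\in(0,1]$, depending only on $\kappa$, such that the following holds for large $n$ and $s$, with $I_n:=[s_n+\tau,\bar s_n-\tau]$ and $w:=1/(\ell g^{3/4})$ on $I_n$.
\begin{description}
\item[(a)] $G\leq-c\ell_nA_n$ on $[s_n-\tau,s_n+\tau]$, and $g_s<0$ on $[\bar s_n-\tau,\bar s_n+\tau]$.
\item[(b)] At distance at least $\tau$ from the zeros of $g$, we have $|g|\geq cA$ and $|g_s|+|g_{ss}|\leq C|g|$. For $s\in I_n$,
\[
\int_s^{\bar s_n-\tau}w\,ds\leq\frac{C}{\ell(s)A(s)^{3/4}} .
\]
\item[(c)] $\int_{s_n}^{\bar s_n}g^{1/4}\ell\,ds\leq CD_n$ and $c\rho\leq\limsup D_n/P_n\leq C\rho$. If $\mu_\infty>0$, then $\rho=0$.
\end{description}
\end{lemma}

\begin{proof}
(a) Suppose first that $1+\beta-\mu_\infty>0$. By \eqref{local}, \eqref{profile}, \eqref{tail} with small $\delta$, and dominated convergence,
\[
\frac{G(s_n)}{\ell_nA_n}\to\int_{-\infty}^0e^{\beta r}\psi(r)\,dr
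=\frac{-1}{(1+\beta-\mu_\infty)^2+\mu_\infty^2}.
\]
In the remaining case $\beta=0$ and $\mu_\infty=1$. The function $B_\theta:=B'/\theta'$ is monotone, so integration by parts and the second mean value theorem give
\[
G=\int B\sin\theta\,d\theta+O(1)=-B\cos\theta+O(1+|B_\theta|).
\]
Here $B=\ell A/\mu^2\to\infty$ and $B_\theta/B=(\log B)_s/\mu\to0$. Hence $G(s_n)/(\ell_nA_n)\to-1$. In both cases (a) follows for small $\tau$ from \eqref{local}, \eqref{profile} and $\psi'(0)=1$.

(b) At the points considered, $\theta$ is at distance at least $\tau\mu/2$ from $\pi\mathbb Z$. Thus $|\sin\theta|\geq c\mu$, and the first two bounds follow with \eqref{derivs}. In particular $w\leq C/(\ell A^{3/4})$. If $\mu_\infty=0$, the integral bound follows from $(\log(\ell A^{3/4}))_s\geq1/2$. Otherwise it follows from \eqref{local}, since the $I_n$ have bounded length.

(c) The quotient in \eqref{index} increases where $g>0$ and decreases where $g<0$. Its upper limit may therefore be taken along the points $\bar s_n$.

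Let $\mu_\infty=0$ and $i\in\{1,3\}$. The integral of $|g|^{i/4}\,d\zeta$ from the origin to a large zero $\xi$ is $\asymp\ell(\xi)A(\xi)^{i/4}$. The upper bound comes from \eqref{tail}, and the lower bound from (b) on $[\xi-2,\xi-1]$. This proves (c) in this case.

Let $\mu_\infty>0$. By \eqref{local} and \eqref{profile}, the integral of $|g|^{1/4}\,d\zeta$ over $(s_n,\bar s_n)$ is $\asymp D_n$, and that of $|g|^{3/4}\,d\zeta$ over $(\bar s_{n-1},s_n)$ is $\asymp P_n$. Also $D_n/P_n\leq CA_n^{-1/2}\to0$. Since $\int^\infty\ell\,ds=\infty$, we have $\sum\ell_n=\infty$ and so $\sum P_n=\infty$. Hence $\rho=0$.
\end{proof}

Part (a), applied with both signs of $b$, and \eqref{growth} show that every regular gain is an NF.

\begin{lemma}\label{conv}
If $d_0>0$ and $\zeta$ is bounded along a maximal solution of \eqref{osc}, then the solution is global, $y,v\in\mathcal L_2$ and $y,v\to0$.
\end{lemma}

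\begin{proof}
The equation for $(y,v)$ has bounded coefficients, so the solution is global, and $y\in\mathcal L_2$ because $\dot\zeta=y^2$. Thus $\dot v+dv\in\mathcal L_2$ with $d\geq d_0>0$, which gives $v\in\mathcal L_2$ and $v\to0$. Finally, $y,\dot y\in\mathcal L_2$ gives $y\to0$.
\end{proof}

The stiffness $g$ varies at a rate proportional to $y^2$, in resonance with the oscillation. As a result, the nearly conserved quantity is $(v^2+gy^2)/g^{3/4}$ and not the familiar $(v^2+gy^2)/g^{1/2}$. To make this precise we adapt the Liouville transformation of Emden-Fowler theory (see \cite{Wong}). On $I_n$ define
\begin{gather*}
\omega:=g^{1/2},\qquad\sigma:=g^{-3/8},\qquad Y:=g^{1/8}y,\qquad Z:=\sigma v-\tfrac13\sigma'y^3,\\
J:=Y^2+Z^2,\qquad \eta:=wY^2 .
\end{gather*}
Observe that $Y^2=g^{1/4}\dot\zeta$ and $\dot s=\omega\eta$.

\begin{lemma}\label{action}
Fix $k>0$ and let $V:=J+kYZ/\omega$. For large $n$ and $s\in I_n$, we have $J/2\leq V\leq2J$,
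\begin{equation}\label{Zv}
|Z-\sigma v|\leq C\eta|Y|,
\end{equation}
and
\begin{equation}\label{Vdot}
\big|\dot V+(2d-k)Z^2+kY^2\big|\leq KJ/\omega+C_0V^2w\,\dot s .
\end{equation}
The constant $C_0$ depends only on $\kappa$. The constant $K$ and the threshold for $n$ may depend on $k$, but not on the solution.
\end{lemma}

\begin{proof}
For large $n$ we have $\omega\geq k$ on $I_n$, which gives the first claim. Lemma \ref{gain}(b) and the boundedness of $\ell'$ give $|\sigma'|\leq C\sigma/\ell$ and $|\sigma''|\leq C\sigma/\ell^2$. Hence
\[
|\sigma'y^3|\leq C\eta|Y|,\qquad |\sigma''y^5|\leq C\omega\eta^2|Y|,\qquad |\dot\omega|\leq C\omega^2\eta ,
\]
and \eqref{Zv} follows. Differentiating along \eqref{osc}, we find
\[
\dot Y=\omega Z,\qquad \dot Z=-\omega Y-dZ+q,\qquad
q:=\frac{aY}{\omega}-\frac d3\sigma'y^3-\frac13\sigma''y^5 .
\]
Therefore
\[
\dot V+(2d-k)Z^2+kY^2=2qZ+\frac k\omega(qY-dYZ)-\frac{k\dot\omega}{\omega^2}YZ .
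\]
The modulus of the right side is at most $J(K/\omega+K\eta+C\omega\eta^2)$. It remains to use $K\eta\leq K^2/\omega+\omega\eta^2$ and $J\omega\eta^2=J\eta\dot s\leq4V^2w\dot s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The hypothesis says that $d_0>0$ and $\rho d_0>c_2$. In particular $\rho>0$, so $\mu_\infty=0$. By Lemma \ref{conv}, it suffices to show that a solution with unbounded $\zeta$ forces $\rho d_0\leq C$. Fix such a solution. In this part $K$ and the threshold for $n$ may depend on it.

\emph{Step 1: the state at $s_n+1$.} The energy $E:=v^2+gy^2$ satisfies
\begin{equation}\label{Edot}
\dot E=g'y^4-2dv^2+2ayv\leq(g'y^2+K)\dot\zeta .
\end{equation}
Define
\[
T(\zeta):=|g(0)|+\int_0^\zeta|g'|,\qquad
m(t):=\max\Big\{1+\zeta(t),\ \max_{[0,t]}y^2\Big\}.
\]
Integrating \eqref{Edot} and using $|g|\leq T$, we get $v^2\leq(K+2T)m$, with $K\geq1$. The function $m$ is locally Lipschitz. At almost every time, either $\dot m\leq\dot\zeta$, or $m=y^2$ and $\dot m\leq2|yv|$. In both cases $\dot m\leq2\sqrt{K+2T}\,\dot\zeta$.

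By \eqref{tail}, $T\leq C+CA_ne^{-r/2}$ at $s=s_n-r$, for $r\geq-1$. With the bound on $\ell$ in \eqref{tail}, this yields $m\leq K(1+\zeta)+C\ell_nA_n^{1/2}$ at $s=s_n+1$. At that point $g\asymp A_n$ and $K+2T\leq CA_n$. By \eqref{growth}, for large $n$ we obtain there
\begin{equation}\label{entry}
E/g\leq C\ell_nA_n^{1/2}.
\end{equation}

\emph{Step 2: the state at $s_n+L$.} Fix $L\geq1$. The constants $C$ in this step do not depend on $L$, although the threshold for $n$ does. By \eqref{profile}, $g\geq1$ and $g'>0$ on $[s_n+1,s_n+L]$. There \eqref{Edot} and $E\geq gy^2$ give $\frac{d}{dt}(E/g)\leq K\dot\zeta$. By \eqref{growth}, the bound \eqref{entry} therefore also holds at $s_n+L$.

At this point \eqref{local} and \eqref{profile} give
\[
Y^2+\sigma^2v^2=g^{1/4}\,\frac Eg\leq C(Le^L)^{1/4}P_n,\qquad w\leq Ce^{-3L/4}/P_n .
\]
Hence $\eta\leq C$. Take $k=d_0$ in Lemma \ref{action} and let $V_0>0$ be the value of $V$ at $s_n+L$. By \eqref{Zv} and Lemma \ref{gain}(b),
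\[
V_0\leq C(Le^L)^{1/4}P_n,\qquad
\Omega:=\int_{s_n+L}^{\bar s_n-\tau}w\,ds\leq Ce^{-3L/4}/P_n .
\]
We now fix $L$, depending only on $\kappa$, so that $C_0V_0\Omega\leq1/4$. Then $V_0\leq CP_n$.

\emph{Step 3: crossing the rest of $I_n$.} For large $n$ we have $K/\omega\leq d_0/2$, and \eqref{Vdot} gives
\begin{equation}\label{upper}
\dot V\leq-\tfrac12d_0\,g^{1/4}\dot\zeta+C_0V^2w\dot s .
\end{equation}
Dropping the negative term shows that $1/V\geq1/V_0-C_0\Omega$, so $V\leq2V_0$ on $[s_n+L,\bar s_n-\tau]$. The solution crosses this whole interval with $V\geq0$. Integration of \eqref{upper} then yields
\[
\frac{d_0}{2}\int_{s_n+L}^{\bar s_n-\tau}g^{1/4}\ell\,ds\leq V_0+4C_0V_0^2\Omega\leq2V_0 .
\]
Since $\bar s_n-s_n\to\infty$, the interval contains $[\bar s_n-2,\bar s_n-1]$, and the integral is at least $cD_n$. Thus $d_0D_n\leq CP_n$ for all large $n$. Lemma \ref{gain}(c) gives $\rho d_0\leq C$, and we take this constant as $c_2$.
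\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Now $d>0$ and $a$ are constants, and $\rho d<c_1$. By Lemma \ref{gain}(c),
\begin{equation}\label{small}
dD_n\leq Cc_1P_n\qquad\text{for all large }n .
\end{equation}
The constant $c_1$ will be chosen small. No threshold for $n$ in this part depends on the solution. Along \eqref{osc},
\[
W:=yv+\tfrac12dy^2+G-a\zeta\qquad\text{satisfies}\qquad \dot W=v^2 .
\]
The cone in the statement is exactly the condition $W(0)\geq0$. For a solution starting in it, Lemma \ref{gain}(a) and \eqref{growth} imply, for large $n$,
\begin{equation}\label{kick}
yv+\tfrac12dy^2\geq c\ell_nA_n\qquad\text{whenever }|s-s_n|\leq\tau .
\end{equation}
In particular, if $\zeta$ is unbounded then so is the plant state.

We claim that there is a $\zeta_*$ such that \emph{no solution starting in the cone has a finite limit $\zeta_\infty>\zeta_*$ with $g(\zeta_\infty)\geq a$.} Suppose that there is such a solution. By Lemma \ref{gain}(b), the limit $s_\infty$ of $s$ lies in $[s_n-\tau,\bar s_n+\tau]$ for some $n$, which is large if $\zeta_*$ is. By Lemma \ref{conv}, $y,v\to0$. Steps 1--3 lead to a contradiction.

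\emph{Step 1: the solution enters $I_n$ with large action.} By \eqref{kick}, $s_\infty>s_n+\tau$. At $s=s_n+\tau$ we have $g\asymp A_n$, $w\asymp1/P_n$ and $\omega\geq d$. Since $yv=g^{1/4}Y\sigma v$, inequality \eqref{Zv} gives
\[
yv+\tfrac12dy^2\leq CA_n^{1/4}J(1+J/P_n).
\]
Comparison with \eqref{kick} shows that $J\geq cP_n$. Take $k=3d$ in Lemma \ref{action}. By Lemma \ref{gain}(b), there is a $c_3>0$, depending only on $\kappa$, such that $V_1:=c_3P_n$ satisfies
\[
V\geq V_1\ \text{ at }s_n+\tau,\qquad C_0V_1\int_{I_n}w\,ds\leq\tfrac14 .
\]

\emph{Step 2: it crosses $I_n$.} For large $n$ we have $K/\omega\leq d$, and \eqref{Vdot} gives
\[
\dot V\geq-4d\,g^{1/4}\dot\zeta-C_0V^2w\dot s .
\]
Suppose that $V$ reaches $V_1/2$ in $I_n$. Integrating from the last preceding time at which $V=V_1$, and using Lemma \ref{gain}(c), we get $V_1/2\leq CdD_n+V_1/4$. This contradicts \eqref{small} if $c_1$ is small. So $V>V_1/2$ while $s\in I_n$. Since $y,v\to0$, the solution leaves $I_n$, and
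\begin{equation}\label{exit}
J\geq c_3P_n/4\qquad\text{at }s=\bar s_n-\tau .
\end{equation}

\emph{Step 3: it cannot stop near $\bar s_n$.} From that time on, $h:=g-a$ is positive, because $h'<0$, $s<s_\infty$ and $h(s_\infty)\geq0$. Put $\chi:=v+dy$ and $S:=y^2+\chi^2/h$. Then $\dot\chi=-hy$ and
\[
\dot S=-2dy^2-h'y^2\chi^2/h^2\geq-2d\,\dot\zeta .
\]
We have $\liminf_{t\to\infty}S=0$. Otherwise $h=O(\chi^2)$ for large $t$, so $\chi\neq0$ and $\dot\chi/\chi=O(|\chi y|)$. This is integrable by Lemma \ref{conv}, which is incompatible with $\chi\to0$.

At $s=\bar s_n-\tau$ we therefore have $S\leq2d(\zeta_\infty-\zeta)\leq Cd\ell$. At the same point $g\asymp A(\bar s_n)$, $h\leq2g$ and $d^2\leq g$. Hence $v^2\leq4gS$ and
\[
Y^2+\sigma^2v^2\leq5g^{1/4}S\leq CdD_n,\qquad \eta\leq Cd/\omega\leq C .
\]
By \eqref{Zv}, $J\leq CdD_n$. For small $c_1$ this contradicts \eqref{small} and \eqref{exit}, and the claim is proved.

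\emph{Step 4: large initial states pass $\zeta_*$.} Suppose that $\zeta\leq\zeta_*$ for all time, and let $R:=|(y(0),v(0))|$. The coefficients in \eqref{osc} are then bounded independently of $R$, so $|y(t)-y(0)-v(0)t|\leq KRt^2$ for $t\leq1$. Thus
\[
\sqrt{\zeta_*}\geq\|y\|_{\mathcal L_2(0,t)}\geq(ct^{3/2}-Kt^{5/2})R .
\]
A small fixed $t$ gives an upper bound for $R$.

\emph{Step 5: the exceptional set is null.} By the claim and Step 4, a large initial state in the cone either gives unbounded $\zeta$ or belongs to the set $\mathcal N\subset\mathbb R^3$ of points whose orbits converge to some $(0,0,\zeta_\infty)$ with $g(\zeta_\infty)<a$. The linearization of \eqref{osc} at such an equilibrium has one positive, one negative and one zero eigenvalue.

Apply the center-stable manifold theorem \cite[Theorem III.7]{Shub} to the time-one map. It provides a neighborhood of the equilibrium and a two-dimensional $C^1$ disc containing every point whose forward orbit stays in that neighborhood. Countably many such neighborhoods cover these equilibria. So $\mathcal N$ lies in a countable union of preimages of discs under local diffeomorphisms, and it is null. Finally, $\mathcal N$ is invariant, and the flow is transverse to the plane $\zeta=0$ where $y\neq0$. By Fubini's theorem in flow-box coordinates, $\mathcal N$ meets this plane in a planar null set.
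\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
The vector field \eqref{osc} has divergence $-d\geq0$, so its flow does not decrease volume. Suppose that the points whose orbits converge to a point of the $\zeta$-axis form a set of positive volume. By Egorov's theorem, on some subset of positive volume the convergence along integer times is uniform and the limits are bounded. The images of this subset lie in cylinders of bounded length and vanishing radius, a contradiction. We pass to the plane $\zeta=0$ as in Step 5.
\end{proof}

\begin{corollary}\label{test}
Let $\kappa$ be regular, $\lambda>0$ and $\rho_*:=\min\{\rho_+,\rho_-\}$.
\begin{description}
\item[(a)] The controller \eqref{NG} regulates \eqref{plant} for each sector-bounded $f$, each $b\neq0$ and all sufficiently small $\epsilon$ (depending on $f$ and $b$) if and only if $\rho_*>0$.
\item[(b)] It regulates every plant \eqref{plant}, \eqref{sector} with $b\neq0$ and $\epsilon\alpha_2<1$ if and only if $\rho_*=\infty$.
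\end{description}
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{main}(i). For necessity, apply Theorem \ref{main}(ii) with $f=0$ and the sign of $b$ for which $\rho=\rho_*$. Its hypothesis holds for every $\epsilon$ if $\rho_*=0$, and for large $\epsilon|b|$ if $\rho_*<\infty$.
\end{proof}

\begin{remark}
For a regular gain with $\rho_*=\infty$, the theorem of \cite{P1} thus holds without the proportional term, without any restriction on $\lambda$ or on the sector width, and under the single condition $\epsilon\alpha_2<1$. For a linear plant this condition is necessary for static output feedback even when the sign of $b$ is known \cite[Remark 1]{P1}. No $C^1$ gain in \eqref{NG} goes beyond it, since the proof of part (iii) does not use regularity.
\end{remark}

\begin{remark}
If $0<\rho<\infty$, the original Georgiou-Smith system ($f=0$) is regulated for $M>c_2^2|b|/\rho^2$ and has unbounded solutions for $M<c_1^2|b|/\rho^2$. In this case the required bandwidth is determined only up to a factor that depends on the gain.
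\end{remark}

\section{Examples}

By Lemma \ref{gain}(c), the test can be carried out by evaluating $D_n/P_n$.

Consider first regular gains $e^{\phi(\zeta)}\cos\zeta$, the form used in \cite{OAB}, \cite{P1}. A constant phase shift makes no difference. Here $\mu=\ell=1/(1+\phi')$. If $\zeta$ is the zero that corresponds to $s_n$, then
\begin{equation}\label{cos}
\Big(\frac{D_n}{P_n}\Big)^4=\frac{\ell(\zeta+\pi)^5}{\ell(\zeta)^7}\,e^{\phi(\zeta+\pi)-3\phi(\zeta)} .
\end{equation}
A positive index requires $\mu_\infty=0$, and then $\log\ell=o(\phi)$ by \eqref{svar}. Hence it also requires
\[
\limsup_{\zeta\to\infty}\frac{\phi(\zeta+\pi)}{\phi(\zeta)}\geq3 .
\]
In other words, the amplitude must be essentially cubed between consecutive sign changes, infinitely often. The gains $\zeta^2\cos\zeta$ and $\exp(\zeta^2)\sin\zeta$ fail this test. With either of them the Georgiou-Smith system has unbounded solutions for every $M>0$, $\lambda>0$ and $b\neq0$.

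The constant $3$ is attained. For $\kappa=\exp(\gamma^{\zeta/\pi})\cos\zeta$ with $\gamma>1$, the right side of \eqref{cos} is $\asymp\gamma^{2\zeta/\pi}\exp((\gamma-3)\gamma^{\zeta/\pi})$. Thus
\[
\rho_\pm=0\quad\text{if }\gamma<3,\qquad \rho_\pm=\infty\quad\text{if }\gamma\geq3 .
\]
At $\gamma=3$ the controller passes from tolerating no lag on any linear plant to tolerating every lag with $\epsilon\alpha_2<1$. Finite positive indices also occur: for $\kappa=3^{\zeta/\pi}\exp(3^{\zeta/\pi})\cos\zeta$, the right side of \eqref{cos} is $\asymp1$.

Rapid growth can be traded for slow switching. Let $\kappa=\zeta^p\cos(\nu\log\log\zeta)$ for large $\zeta$, with $p,\nu>0$. Then $\ell\asymp\zeta$ and $A\asymp\zeta^p/\log\zeta$. A zero $\zeta$ is followed by the zero $\zeta^\gamma$, where $\gamma=e^{\pi/\nu}$, so
\[
(D_n/P_n)^4\asymp\zeta^{\gamma(4+p)-(4+3p)}(\log\zeta)^2 .
\]
Both indices are infinite if $e^{\pi/\nu}\geq(4+3p)/(4+p)$, and both vanish otherwise. With the amplitude $\zeta^2$ of the Georgiou-Smith example, this controller is robust exactly when $\nu\leq\pi/\log(5/3)\approx6.15$.

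\section{Conclusions}

For regular gains, the proportional term of the nonlinear PI law is needed for robustness to a fast first-order sensor lag precisely when one of the indices \eqref{index} vanishes. This is the case for the standard gains. When both indices are infinite, the classical Nussbaum controller already attains the best possible bound $\epsilon\alpha_2<1$. The analysis concerns the disturbance-free loop, and the test is not claimed for gains outside Definition \ref{reg}.

\end{document}
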